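\documentclass[twoside,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Sharp step size thresholds for soft clipping]{Stochastic Soft-Clipping Schemes Without an Assumed Moment Bound: Sharp Step Size Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The non-convex convergence theorem of Williamson, Eisenmann and Stillfjord for stochastic soft-clipping schemes assumes that the iterates have bounded third moments. We replace this assumption by explicit conditions on the step sizes, and we strengthen the conclusion to convergence of the gradient at the last iterate, almost surely and in mean square. The conditions are sharp up to boundary cases. If the gradient noise grows like $\nu\|w\|^\rho$, the critical exponent for steps of order $k^{-a}$ is $\max\{\rho,(1+\rho)/(2+\rho)\}$ for every concave component-wise clipping function. For $\rho=1$ only the harmonic steps $\beta/(k+\gamma)$ remain, and we find the critical value of $\beta\nu$ for each such function. For the standard soft-clipping function it is $2\varphi^{5/2}\approx 6.66$, where $\varphi$ is the golden ratio. When the number $K$ of iterations is fixed in advance, we obtain the rate $K^{-1/(2+\rho)}$.
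\end{abstract}

\maketitle

\section{Introduction}

We study the minimization of a smooth, possibly non-convex function $F\colon\R^d\to\R$ whose gradient is available through unbiased estimates $\nabla f(w,\xi)$. For this task, Williamson, Eisenmann and Stillfjord \cite{WES} introduced the \emph{soft-clipping schemes}
\begin{equation}\label{eq:scheme}
w_{k+1}=w_k-\alpha_kG\big(\nabla f(w_k,\xi_k),\alpha_k\big),
\end{equation}
where $\|G(x,\alpha)\|\le c_g\|x\|$ and $\|G(x,\alpha)-x\|\le c_h\alpha\|x\|^2$. The choice $G(x,\alpha)=x$ is stochastic gradient descent (SGD). Their main examples have the form $G(x,\alpha)=\psi(\alpha x)/\alpha$ with a scalar function $\psi$ applied to each component, the standard one being
\begin{equation}\label{eq:rational}
\psi(y)=\frac{ry}{r+|y|},\qquad r>0.
\end{equation}
Their main result \cite[Theorem~4]{WES} is the bound
\begin{equation}\label{eq:old}
\min_{1\le k\le K}\E\|\nabla F(w_k)\|^2\le
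\frac{F(w_1)-F(w_*)+B\sum_{k=1}^K\alpha_k^2}{\sum_{k=1}^K\alpha_k},
\end{equation}
where $w_*$ is a minimizer. Besides conditions on the problem, it requires
\begin{equation}\label{eq:moment}
\sup_{k}\E\|w_k\|^3<\infty.
\end{equation}
This is a hypothesis about the output of the algorithm, and it presupposes the stability that clipping is meant to provide. It is suggested in \cite{WES} that \eqref{eq:moment} could likely be proved, or else exchanged for a conventional step size restriction.

We show that neither is possible in general. With \eqref{eq:rational} and $\alpha_k=\beta k^{-a}$, $0<a<1$, the scheme can diverge on a consistent $3\times3$ least-squares problem, however small $\beta$ is. We then determine the step sizes for which convergence holds without \eqref{eq:moment}.

\section{Related Works}

Soft clipping of the gradient norm is discussed in \cite{ZJFW}. For the norm-based tamed SGD with convex samples, a priori moment bounds are proved in \cite{ES}. Almost sure convergence has been established for soft-clipped momentum methods in \cite{WS} and for hard clipping in \cite{ML}.

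The conditions on the problem in \cite{WES} allow the standard deviation of the noise to grow linearly in $\|w\|$. This is the Blum--Gladyshev condition; see \cite{AMW} for its history. Under it, Fazla et al.\ \cite{FKUH} prove that $\Omega(\varepsilon^{-6})$ samples are needed to reach gradient norm $\varepsilon$, compared with $\Omega(\varepsilon^{-4})$ under bounded variance \cite{ACDFSW}. Dynamic batching \cite{FKUH} and normalized momentum \cite{UFH} attain this order. The closest work to ours is that of Wu \cite{Wu}, who treats plain SGD without assuming bounded iterates. Wu obtains the squared-gradient rate $K^{-1/3}$ for a fixed horizon, and almost sure convergence of the gradients for steps slightly smaller than $k^{-2/3}$. That analysis relies on the update being unbiased. We show that the first result extends to soft clipping and that the second does not.

The obstruction is the bias of clipping under skewed noise, which is known from \cite{KHS} and, for taming, from \cite{ZC}. In \eqref{eq:scheme} this bias vanishes at each fixed point $w$ as $\alpha_k\to0$, but it can persist along a trajectory that escapes quickly enough. A bounded component-wise scheme then behaves like a sign method. The instability of sign methods for least squares is classical in adaptive filtering \cite{SMAJB,DJB}, and our least-squares example borrows the regressor pattern $(3,-1,-1)$ from that literature.

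\section{Contributions}

We allow noise with standard deviation $\sigma+\nu\|w\|^\rho$, $0\le\rho\le1$, and we need neither Lipschitz continuous sample gradients nor a minimizer.

Theorem~\ref{thm:main} gives a bound of the type \eqref{eq:old} under step size conditions in place of \eqref{eq:moment}. It also shows that $\nabla F(w_k)\to0$ along the whole sequence, whereas \cite{WES} controls the best iterate. The stronger conclusions hold under \eqref{eq:moment} as well.

For concave component-wise schemes, Corollary~\ref{cor:power} and Theorem~\ref{thm:sharp} identify the critical step size exponent for every $\rho$, and the critical constant for $\rho=1$. In particular, under the conditions on the problem in \cite{WES}, with Lipschitz constant $L$, the scheme \eqref{eq:rational} with $\alpha_k=\beta/(k+\gamma)$ converges if
\[
\beta L<2\varphi^{5/2}\approx6.66,\qquad \varphi=\tfrac{1+\sqrt5}{2},
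\]
and can diverge if $\beta L>2\varphi^{5/2}$. This threshold does not depend on the clipping level $r$ or on the offset $\gamma$.

Finally, Theorem~\ref{thm:horizon} gives the rate $K^{-1/(2+\rho)}$ for a fixed horizon $K$, again without \eqref{eq:moment}.

\section{Setting}

The formal assumptions are listed in Appendix~\ref{app:setting}. Assumption~\ref{ass:G} consists of the two bounds on $G$ above. Assumption~\ref{ass:F} says that $\nabla F$ is $L$-Lipschitz and $F_*=\inf F>-\infty$, and Assumption~\ref{ass:noise} is the noise condition with parameters $\sigma,\nu,\rho$. For results in expectation we also use Assumption~\ref{ass:growth}, which says that the step $\alpha G$ grows more slowly than every positive power of $\alpha\|x\|$. All four example methods of \cite{WES} satisfy it. We write
\[
T_K=\sum_{k=1}^K\alpha_k,\qquad \tau_k=1+T_{k-1},\qquad
\bar G_k(w)=\E\, G\big(\nabla f(w,\xi_k),\alpha_k\big).
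\]

The \emph{drift constant} $\Lambda$ is the infimum of all $\Lambda'\ge0$ for which there are $\theta,b\ge0$ such that
\begin{equation}\label{eq:drift}
\|\bar G_k(w)\|^2\le\theta\langle\nabla F(w),\bar G_k(w)\rangle+(b+\Lambda'\|w\|)^2
\quad\text{for all }k,\ w.
\end{equation}
Taking $\theta=0$ shows that $\Lambda\le c_g(L+\nu)$. Under Assumptions~1--4 of \cite{WES} we have $\Lambda\le c_gL$, and we may take $\rho=1$ and $\nu=L$; see Remark~\ref{rem:compare}.

A \emph{concave clipping function} is an odd, non-decreasing $\psi\colon\R\to\R$ which is concave on $[0,\infty)$, satisfies $|\psi(y)-y|\le c_hy^2$, and is $\mathcal O(y^\varepsilon)$ as $y\to\infty$ for every $\varepsilon>0$. We call the component-wise scheme $G(x,\alpha)=\psi(\alpha x)/\alpha$ a \emph{concave scheme}. For $\theta\ge1$ let $\chi_\theta(y)=\theta y-\psi(y)$, and define
\begin{equation}\label{eq:kappa}
\kappa_\theta(\psi)=\sup_{x,y>0}
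\frac{\big|\sqrt{\psi(x)\chi_\theta(y)}-\sqrt{\psi(y)\chi_\theta(x)}\big|}{x+y},
\qquad \kappa(\psi)=\inf_{\theta\ge1}\kappa_\theta(\psi).
\end{equation}

\section{Convergence Analysis}

The analysis rests on two lemmas. The first bounds how far clipping can turn the mean step against the gradient. All proofs for this section are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:sector}
Let $\psi$ be a concave clipping function and $\theta\ge1$. For every square integrable real random variable $X$, with $m=\E X$ and $v=\E\psi(X)$,
\begin{equation}\label{eq:sector}
v^2\le\theta mv+\kappa_\theta(\psi)^2\Var X,
\end{equation}
and the constant $\kappa_\theta(\psi)^2$ is the best possible. For $\theta_*=\sqrt5-1$ we have $\kappa_{\theta_*}(\psi)\le\varphi^{-5/2}$, and there is a constant $C_\psi$ such that
\begin{equation}\label{eq:sector4}
v^2\le\theta_*mv+C_\psi(\Var X)^2.
\end{equation}
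\end{lemma}

Applying \eqref{eq:sector} to the components of $\alpha_k\nabla f(w,\xi_k)$ and summing gives
\begin{equation}\label{eq:Lambda}
\Lambda\le\kappa(\psi)\nu
\end{equation}
for concave schemes when $\rho=1$. In Appendix~\ref{app:methods} we compute $\kappa(\psi)=\frac12\varphi^{-5/2}$ for \eqref{eq:rational} and $\kappa(\psi)=\varphi^{-5/2}$ for hard clipping.

The second lemma is the a priori estimate that takes the place of \eqref{eq:moment}.

\begin{lemma}\label{lem:apriori}
Let Assumptions~\ref{ass:G}--\ref{ass:noise} hold, let $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, and suppose that one of the following conditions is satisfied:
\begin{enumerate}
\item[(a)] $\rho=1$ and $\liminf_{k\to\infty}\tau_k^{-1}\ln(1/\alpha_k)>\Lambda$;
\item[(b)] $\rho<1$, the scheme is concave, and $\sum_k(\alpha_k^2\tau_k^\rho+\alpha_k^p\tau_k)<\infty$, where $p=\min\{3,2/\rho-1\}$ and $p=3$ for $\rho=0$.
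\end{enumerate}
Then $W_k=F(w_k)-F_*+\|w_k\|^2/\tau_k$ is almost surely bounded. Under Assumption~\ref{ass:growth}, also $\sup_k\E W_k^q<\infty$ for every $q\in\N$.
\end{lemma}

This leads to our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:G}--\ref{ass:noise} hold, and let $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Suppose that condition \textup{(a)} or \textup{(b)} of Lemma~\ref{lem:apriori} is satisfied. Then, almost surely, $F(w_k)$ converges,
\begin{equation}\label{eq:as}
\nabla F(w_k)\to0\qquad\text{and}\qquad
\min_{1\le k\le K}\|\nabla F(w_k)\|^2=o(1/T_K).
\end{equation}
If Assumption~\ref{ass:growth} holds, as it does for every concave scheme, there is a constant $B$ such that for all $K$
\begin{equation}\label{eq:main}
\sum_{k=1}^K\alpha_k\E\|\nabla F(w_k)\|^2\le F(w_1)-F_*+B\sum_{k=1}^K\alpha_k^2\tau_k^\rho .
\end{equation}
The right-hand side is bounded in $K$, and
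\begin{equation}\label{eq:mean}
\min_{1\le k\le K}\E\|\nabla F(w_k)\|^2=o(1/T_K),\qquad
\E\Big[\sup_{k\ge K}\|\nabla F(w_k)\|^2\Big]\to0.
\end{equation}
All these conclusions also hold if \eqref{eq:moment} is assumed instead of \textup{(a)} or \textup{(b)}. In that case Assumption~\ref{ass:growth} is not needed and $\tau_k^\rho$ is replaced by $1$.
\end{theorem}

For power-law step sizes the conditions take a simple form.

\begin{corollary}\label{cor:power}
Let Assumptions~\ref{ass:F} and~\ref{ass:noise} hold, and use a concave scheme with $\alpha_k=\beta(k+\gamma)^{-a}$, where $\beta>0$ and $\gamma\ge0$. All conclusions of Theorem~\ref{thm:main} hold if either
\begin{enumerate}
\item[(i)] $\rho=a=1$ and $\beta\nu\kappa(\psi)<1$, or
\item[(ii)] $\rho<1$ and $\max\big\{\rho,\frac{1+\rho}{2+\rho}\big\}<a\le1$.
\end{enumerate}
The rate is $o(K^{a-1})$ for $a<1$ and $o(1/\ln K)$ for $a=1$.
\end{corollary}

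Neither condition involves the Lipschitz constant of $\nabla F$, so stiffness alone imposes no restriction on $\beta$. For an arbitrary scheme under Assumptions~1--4 of \cite{WES}, condition (a) holds for $\alpha_k=\beta/(k+\gamma)$ whenever $\beta c_gL<1$.

If the horizon is known, polynomial rates are available also for $\rho=1$, and concavity is not needed.

\begin{theorem}\label{thm:horizon}
Let Assumptions~\ref{ass:G}--\ref{ass:noise} hold, let $\beta>0$, and take $\alpha_k=\beta K^{-(1+\rho)/(2+\rho)}$ for $k\le K$. Then
\[
\E\Big[\min_{1\le k\le K}\|\nabla F(w_k)\|^2\Big]\le CK^{-1/(2+\rho)},
\]
where $C$ depends only on $c_g,c_h,L,\sigma,\nu,\rho,\beta,\|w_1\|$ and $F(w_1)-F_*$. Under Assumption~\ref{ass:growth} there is also a constant $C'$, independent of $K$, with
\[
\frac1K\sum_{k=1}^K\E\|\nabla F(w_k)\|^2\le C'K^{-1/(2+\rho)}.
\]
\end{theorem}

\begin{remark}
For $\rho=0$ and $\rho=1$ these exponents agree with the lower bounds in \cite{ACDFSW} and \cite{FKUH}, which concern unrestricted dimension and do not assume Lipschitz continuous sample gradients. The constant $C$ is independent of $d$. The constants $B$ and $C'$ may depend on $d$ through Assumption~\ref{ass:growth}.
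\end{remark}

\section{Counterexamples}

Outside the range of Corollary~\ref{cor:power} and its boundary, the conclusions of Theorem~\ref{thm:main} fail for every concave scheme. The constructions are given in Appendix~\ref{app:counter}.

\begin{theorem}\label{thm:sharp}
Fix a concave clipping function $\psi$, parameters $\nu>0$ and $\rho\in[0,1]$, and step sizes $\alpha_k=\beta(k+\gamma)^{-a}$ with $0<a\le1$. In each case below there are a problem satisfying Assumptions~\ref{ass:F} and~\ref{ass:noise}, for some $\sigma$, and a starting point with the stated property.
\begin{enumerate}
\item[(i)] If $a<\rho$, then $\Prob(\inf_k\|\nabla F(w_k)\|\ge c)\ge\frac12$ for some $c>0$. The same holds if $a=\rho=1$, $\beta\nu\kappa(\psi)>1$ and $\psi$ is \eqref{eq:rational} or hard clipping. Here $d=1$, $F$ is convex, and the samples are i.i.d.\ draws from two functions. Assumptions~2--4 of \cite{WES} hold, with any prescribed $L>\nu$.
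\item[(ii)] If $a=\rho=1$ and $\beta\nu\kappa(\psi)>1$, then $\Prob(\|\nabla F(w_k)\|\to\infty)\ge\frac12$. Here $F$ is a strongly convex quadratic, and the $\xi_k$ are independent but not identically distributed.
\item[(iii)] If $a<\frac{1+\rho}{2+\rho}$, then $\sum_k\alpha_k\E\|\nabla F(w_k)\|^2=\infty$. Here $d=2$ and the $\xi_k$ are i.i.d.
\end{enumerate}
\end{theorem}

Even convex samples with a common minimizer do not imply \eqref{eq:moment}, so the a priori bounds of \cite{ES} do not carry over to component-wise clipping.

\begin{proposition}\label{prop:ls}
Let $\psi$ be a bounded concave clipping function. In $\R^3$ let $u=(1,1,1)^T$ and $f(w,i)=\frac12\langle4e_i-u,w\rangle^2$, with $i$ uniform on $\{1,2,3\}$. There are $\beta_0,c>0$, depending only on $\psi$, with the following property. If the step sizes are bounded, $\liminf_kk\alpha_k>\beta_0$ and $w_1=Ru$, then
\[
\Prob\big(\|\nabla F(w_k)\|\ge ck\text{ for all }k\big)\to1\qquad\text{as }R\to\infty.
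\]
\end{proposition}

\section{Conclusions}

The moment bound \eqref{eq:moment} can be replaced by conditions on the step sizes, and for concave schemes with power-law steps we have located the thresholds exactly. We have not decided the boundary cases $\beta\nu\kappa(\psi)=1$ and, for $\rho<1$, $a=\max\{\rho,\frac{1+\rho}{2+\rho}\}$. We also leave open whether the constant $\kappa(\psi)$ is sharp under i.i.d.\ sampling for every $\psi$, as it is for \eqref{eq:rational} and for hard clipping.

\appendix

\section{Elaboration on Proof Strategy}

The descent inequality for \eqref{eq:scheme} contains a bias term of order $\alpha_k^2\|w_k\|^3$. A quadratic Lyapunov function cannot absorb it, which is the reason for \eqref{eq:moment} in \cite{WES}. We work with
\begin{equation}\label{eq:U}
U_\lambda(w)=1+\theta\big(F(w)-F_*\big)+\lambda\|w\|^2.
\end{equation}
Pairing such a function with an inequality like \eqref{eq:drift} is the idea behind the Popov criterion \cite{Khalil}. Descent and displacement are also estimated jointly in \cite{Wu}.

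For $\rho=1$ we use \eqref{eq:U} twice. A fixed $\lambda>\Lambda$ gives $\|w_k\|=\mathcal O(e^{\lambda\tau_k})$, so that $\alpha_k\|w_k\|$ decays under condition (a). The bias is then small enough for a second pass with $\lambda=1/\tau_k$, which gives $\|w_k\|^2=\mathcal O(\tau_k)$. The passage to the last iterate is a crossing argument as in \cite{BT}. The proof of Theorem~\ref{thm:sharp}(ii) starts with a separation argument of the S-lemma type \cite{PT}.

\section{Setting \& Assumptions}\label{app:setting}

The point $w_1$ and the step sizes $\alpha_k>0$ are deterministic, the $\xi_k$ are independent, and all maps are measurable. As in \cite[Assumption~2]{WES}, $\nabla f(\cdot,\xi)$ denotes a random vector field, which we do not require to be a gradient. We write $\E_k$ for the expectation conditional on $\xi_1,\dots,\xi_{k-1}$.

\begin{assumption}\label{ass:G}
There are $c_g>0$ and $c_h\ge0$ such that $\|G(x,\alpha)\|\le c_g\|x\|$ and $\|G(x,\alpha)-x\|\le c_h\alpha\|x\|^2$ for all $x\in\R^d$ and $\alpha>0$.
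\end{assumption}

\begin{assumption}\label{ass:F}
The function $F$ is differentiable, $\nabla F$ is $L$-Lipschitz with $L>0$, and $F_*=\inf F>-\infty$.
\end{assumption}

\begin{assumption}\label{ass:noise}
There are $\sigma,\nu\ge0$ and $\rho\in[0,1]$ such that for all $k$ and $w$
\[
\E\nabla f(w,\xi_k)=\nabla F(w),\qquad
\E\|\nabla f(w,\xi_k)-\nabla F(w)\|^2\le(\sigma+\nu\|w\|^\rho)^2.
\]
\end{assumption}

\begin{assumption}\label{ass:growth}
For every integer $j\ge2$ there is a constant $C_j$ such that $\|\alpha G(x,\alpha)\|^j\le C_j\alpha^2\|x\|^2$ for all $x\in\R^d$ and $\alpha>0$.
\end{assumption}

\begin{remark}\label{rem:compare}
Assumption~1 of \cite{WES} is our Assumption~\ref{ass:G}. Their Assumptions~2--4 ask for unbiasedness, an $L$-Lipschitz $\nabla F$, $L_\xi$-Lipschitz sample gradients with $\E L_\xi^2\le L^2$, and $\E\|\nabla f(w_*,\xi)\|^2\le\sigma_*^2$ at a minimizer $w_*$. By Minkowski's inequality,
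\[
\big(\E\|\nabla f(w,\xi)\|^2\big)^{1/2}\le\sigma_*+L\|w_*\|+L\|w\|.
\]
This gives Assumption~\ref{ass:noise} with $\rho=1$ and $\nu=L$, and \eqref{eq:drift} with $\theta=0$ and $\Lambda'=c_gL$.
\end{remark}

\section{Example Methods}\label{app:methods}

A concave clipping function has $\psi'(0)=1$, so it is $1$-Lipschitz and $0<\psi(y)\le y$ for $y>0$. Its growth condition gives $|\psi(y)|^j\le C_jy^2$ for $j\ge2$. Hence concave schemes satisfy Assumptions~\ref{ass:G} and~\ref{ass:growth}. The functions \eqref{eq:rational}, $\arctan y$ and $\sign(y)\ln(1+|y|)$ from \cite{WES} are concave clipping functions. Their fourth example, $\sin y$, is not, but its scheme satisfies both assumptions.

To bound $\kappa(\psi)$ from below, let $t>1$, and let $\zeta_t$ equal $-1/t$ with probability $t^2/(1+t^2)$ and $t$ otherwise. It has mean $0$ and variance $1$. For $s\ge0$ set
\begin{equation}\label{eq:h}
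h_t(s)=-\E\psi(s\zeta_t)=\frac{t^2\psi(s/t)-\psi(st)}{1+t^2}.
\end{equation}
We have $h_t(0)=0$, and $h_t$ is non-decreasing because $\psi'(s/t)\ge\psi'(st)$ almost everywhere. It is not identically zero, since $\psi(t^2y)\equiv t^2\psi(y)$ would contradict the growth condition. Inequality \eqref{eq:sector} with $X=s\zeta_t$ gives $\kappa(\psi)\ge h_t(s)/s$ for $s>0$. Both $\kappa(\psi)$ and $\sup_s h_t(s)/s$ are unchanged when $\psi$ is replaced by $r\psi(\cdot/r)$, so we take $r=1$ below.

\begin{example}\label{ex:rational}
For $\psi(y)=y/(1+|y|)$ we have $\chi_1(y)=y\psi(y)$ for $y>0$. Since $(1+x)(1+y)\ge(\sqrt x+\sqrt y)^2$, the square of the quotient in \eqref{eq:kappa} at $\theta=1$ is
\[
\frac{xy(\sqrt y-\sqrt x)^2}{(1+x)(1+y)(x+y)^2}\le\frac{z-2}{(z+2)z^2},
\qquad z=\frac{x+y}{\sqrt{xy}}\ge2.
\]
The right-hand side is largest when $z^2-2z-4=0$, that is, at $z=2\varphi$, where it equals $\varphi^{-5}/4$. Conversely, $h_t(1)=\frac{t(t-1)}{(1+t)(1+t^2)}$, whose square is the same expression with $z=t+1/t$. Thus $\kappa(\psi)=\frac12\varphi^{-5/2}=h_t(1)$ for $t+1/t=2\varphi$.
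\end{example}

\begin{example}\label{ex:hard}
For hard clipping, $\psi(y)=\sign(y)\min\{|y|,1\}$, and $t=\varphi^{3/2}$, we have $h_t(t)/t=\frac{t^2-1}{t(t^2+1)}=\varphi^{-5/2}$. By Lemma~\ref{lem:sector}, $\kappa(\psi)=\varphi^{-5/2}$.
\end{example}

\section{Proofs}\label{app:proofs}

We write $g_k=\nabla f(w_k,\xi_k)$, $s_k^2=\E_k\|g_k\|^2$, $\bar G_k=\bar G_k(w_k)$ and $D=F-F_*$. The letter $C$ denotes positive constants that do not depend on $k$ or $K$. A non-negative function $U$ with an $\ell$-Lipschitz gradient satisfies $\|\nabla U\|^2\le2\ell U$. In particular,
\begin{equation}\label{eq:s}
s_k^2\le2LD(w_k)+(\sigma+\nu\|w_k\|^\rho)^2\le C(1+\|w_k\|)^2.
\end{equation}
By induction each $w_k$ is square integrable, and it has moments of all orders under Assumption~\ref{ass:growth}.

We use the Robbins--Siegmund theorem \cite{RS}: if non-negative adapted sequences satisfy $\E_kY_{k+1}\le(1+a_k)Y_k+c_k-Z_k$ and $\sum_k(a_k+c_k)<\infty$ almost surely, then almost surely $Y_k$ has a finite limit and $\sum_kZ_k<\infty$. If $a_k$, $c_k$ and $Y_1$ are deterministic, taking expectations also gives $\sup_k\E Y_k<\infty$.

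\begin{proof}[Proof of Lemma~\ref{lem:sector}]
The function $\chi=\chi_\theta$ is odd, and it is non-negative on $[0,\infty)$. Let $X^\pm$ be the positive and negative parts of $X$, and put $P_\pm=\E\psi(X^\pm)$ and $Q_\pm=\E\chi(X^\pm)$. By the inequality of arithmetic and geometric means,
\[
v(v-\theta m)=(P_+-P_-)(Q_--Q_+)\le\big(\sqrt{P_+Q_-}-\sqrt{P_-Q_+}\big)^2.
\]
Let $Y$ be an independent copy of $X$. The two square roots are the $L^2$-norms of $\sqrt{\psi(X^+)\chi(Y^-)}$ and $\sqrt{\psi(Y^-)\chi(X^+)}$, and both variables vanish unless $X>0>Y$. The reverse triangle inequality, \eqref{eq:kappa} and symmetry give
\[
v(v-\theta m)\le\kappa_\theta(\psi)^2\,\E\big[(X-Y)^2\mathbf 1_{\{X>0>Y\}}\big]\le\kappa_\theta(\psi)^2\Var X.
\]
If $X$ takes the values $x>0$ and $-y<0$ with probabilities in the ratio $1:z$, then
\[
\frac{v(v-\theta m)}{\Var X}=\frac{(\psi(x)-z\psi(y))(\chi(y)-\chi(x)/z)}{(x+y)^2}.
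\]
The supremum over $z>0$ is the square of the quotient in \eqref{eq:kappa}, so the constant is the best possible.

Next let $0<x\le y$, $A=\psi(x)$ and $A'=\psi(y)$. Then $A\le x$, $A\le A'$ and, by concavity, $A'x\le Ay$. The quotient in \eqref{eq:kappa} therefore equals
\[
\frac{\sqrt{A(\theta y-A')}-\sqrt{A'(\theta x-A)}}{x+y}
\le\frac{\sqrt{A(\theta y-A)}-A\sqrt{\theta-1}}{A+y}.
\]
With $z=\sqrt{\theta y/A-1}$, the right-hand side is
\[
\frac{\theta(z-\sqrt{\theta-1})}{\theta+1+z^2}\le\frac{\theta}{2(\sqrt{\theta-1}+\sqrt{2\theta})},
\]
where we maximized over $z$. For $\theta_*=2/\varphi$ we have $\theta_*-1=\varphi^{-3}$ and $\sqrt{\theta_*-1}+\sqrt{2\theta_*}=\varphi^{3/2}$, so the bound equals $\varphi^{-5/2}$.

For \eqref{eq:sector4} we may assume $m\ge0$. Let $S^2=\Var X$ and $m_0=1/(5c_h)$. If $S>m_0/5$, the claim follows from \eqref{eq:sector}. If $0\le v\le\theta_*m$, it is trivial. This covers the case $S\le m_0/5$ and $m>m_0$, because then $|v-\psi(m)|\le S$ and $4m_0/5\le\psi(m)\le m$ give $0\le v\le6m/5$. In the remaining case $m\le m_0$ and $v\notin[0,\theta_*m]$, so that
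\[
(\theta_*-1)m\le|v-m|\le c_h(m^2+S^2)\le m/5+c_hS^2.
\]
Since $\theta_*-1>1/5$, both $m$ and $|v|$ are at most $CS^2$, and \eqref{eq:sector4} follows.
\end{proof}

The following one-step estimate for \eqref{eq:U} underlies all our a priori bounds.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{ass:G}--\ref{ass:noise} hold. Suppose that $\theta\ge0$ and that $b_k$, a function of $w_k$, satisfies
\begin{equation}\label{eq:b}
\|\bar G_k\|^2\le\theta\langle\nabla F(w_k),\bar G_k\rangle+b_k^2.
\end{equation}
Let $q=1$, or let $q\in\N$ under Assumption~\ref{ass:growth}. Then, uniformly for $\lambda$ in a bounded subset of $(0,\infty)$,
\begin{equation}\label{eq:step}
\E_kU_\lambda(w_{k+1})^q\le U_{\lambda+\alpha_k\lambda^2}(w_k)^q
+U_\lambda(w_k)^{q-1}\big(q\alpha_kb_k^2+C\alpha_k^2s_k^2\big).
\end{equation}
In particular, $V_k=U_{1/\tau_k}(w_k)$ satisfies
\begin{equation}\label{eq:V}
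\E_kV_{k+1}^q\le V_k^q+CV_k^{q-1}\big(\alpha_kb_k^2+\alpha_k^2s_k^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=w_{k+1}-w_k$, $U=U_\lambda(w_k)\ge1$ and $\ell=\theta L+2\lambda$. Then
\[
0\le U_\lambda(w_{k+1})\le U+\langle\nabla U_\lambda(w_k),\delta\rangle+\tfrac\ell2\|\delta\|^2,
\qquad\|\nabla U_\lambda(w_k)\|^2\le2\ell U.
\]
Expanding the $q$th power gives
\[
U_\lambda(w_{k+1})^q\le U^q+qU^{q-1}\langle\nabla U_\lambda(w_k),\delta\rangle+CU^{q-1}\sum_{j=2}^{2q}\|\delta\|^j.
\]
Here $\E_k\|\delta\|^j\le C\alpha_k^2s_k^2$, by Assumption~\ref{ass:G} for $j=2$ and by Assumption~\ref{ass:growth} for $j>2$. By \eqref{eq:b},
\[
\E_k\langle\nabla U_\lambda(w_k),\delta\rangle
\le\alpha_k\big(b_k^2-\|\bar G_k\|^2-2\lambda\langle w_k,\bar G_k\rangle\big)
\le\alpha_k\big(b_k^2+\lambda^2\|w_k\|^2\big).
\]
Now \eqref{eq:step} follows from $U^q+qU^{q-1}x\le(U+x)^q$ with $x=\alpha_k\lambda^2\|w_k\|^2$. For \eqref{eq:V}, take $\lambda=1/\tau_{k+1}$ and note that $\lambda+\alpha_k\lambda^2\le1/\tau_k$.
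\end{proof}

If $\theta>0$, then $W_k\le CV_k$, and \eqref{eq:s} together with $\|w_k\|^2\le\tau_kV_k$ gives
\begin{equation}\label{eq:sV}
s_k^2\le C\tau_k^\rho V_k.
\end{equation}
Also, $\|\bar G_k-\nabla F(w_k)\|\le c_h\alpha_ks_k^2$ by Assumption~\ref{ass:G}. Squaring this shows that \eqref{eq:b} always holds with
\begin{equation}\label{eq:generic}
\theta=2,\qquad b_k=c_h\alpha_ks_k^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
We use $q=1$ for the almost sure statements and general $q$ under Assumption~\ref{ass:growth}.

\emph{Case \textup{(a)}.} Choose $\Lambda',\theta,b$ satisfying \eqref{eq:drift}, and $\lambda>\Lambda'$ and $\varepsilon>0$, such that $\alpha_k\le Ce^{-(\lambda+2\varepsilon)\tau_k}$. Since the steps are bounded, comparison with an integral gives
\begin{equation}\label{eq:integral}
\sum_k\alpha_k\tau_ke^{-c\tau_k}<\infty\qquad\text{for every }c>0.
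\end{equation}
In particular, $\sum_k\alpha_k^2\tau_k<\infty$.

Outside a bounded set we have $(b+\Lambda'\|w\|)^2\le\lambda U_\lambda(w)$. Hence $b_k=b+\Lambda'\|w_k\|$ satisfies $U_\lambda(w_k)^{q-1}b_k^2\le\lambda U_\lambda(w_k)^q+C$. Moreover, $U_{\lambda+\alpha_k\lambda^2}\le(1+\alpha_k\lambda)U_\lambda$ and $s_k^2\le CU_\lambda(w_k)$. So \eqref{eq:step} yields
\[
\E_kU_\lambda(w_{k+1})^q\le(1+2q\lambda\alpha_k+C\alpha_k^2)U_\lambda(w_k)^q+C\alpha_k.
\]
Thus $Y_k=e^{-2q\lambda\tau_k}U_\lambda(w_k)^q$ satisfies $\E_kY_{k+1}\le(1+C\alpha_k^2)Y_k+C\alpha_ke^{-2q\lambda\tau_k}$, and we conclude that
\begin{equation}\label{eq:crude}
\sup_ke^{-\lambda\tau_k}(1+\|w_k\|)<\infty\ \text{ a.s.},\qquad
\E(1+\|w_k\|)^{2q}\le Ce^{2q\lambda\tau_k}.
\end{equation}

Now use \eqref{eq:V} with the choice \eqref{eq:generic}. With $u_k=\alpha_ks_k$, it follows from \eqref{eq:sV} that
\begin{equation}\label{eq:second}
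\E_kV_{k+1}^q\le\big(1+C\alpha_k\tau_k(\alpha_k+u_k^2)\big)V_k^q.
\end{equation}
By \eqref{eq:s} and \eqref{eq:crude}, $u_k=\mathcal O(e^{-2\varepsilon\tau_k})$ almost surely. So $V_k$ is almost surely bounded, by \eqref{eq:integral} and the Robbins--Siegmund theorem.

For the moments, note that $u_k^2\le e^{-2\varepsilon\tau_k}+e^{2n\varepsilon\tau_k}u_k^{2n}$ for every $n\in\N$. Since $V_k\le C(1+\|w_k\|)^2$, the bound \eqref{eq:crude} with $n+q$ in place of $q$ gives
\[
\E\big[u_k^{2n}V_k^q\big]\le C\alpha_k^{2n}e^{2(n+q)\lambda\tau_k}\le Ce^{(2q\lambda-4n\varepsilon)\tau_k}.
\]
Choosing $n\ge1+q\lambda/\varepsilon$, we get $\E[u_k^2V_k^q]\le e^{-2\varepsilon\tau_k}(\E V_k^q+C)$. Then \eqref{eq:second} implies
\[
1+\E V_{k+1}^q\le\big(1+C\alpha_k\tau_ke^{-2\varepsilon\tau_k}\big)(1+\E V_k^q),
\]
and $\sup_k\E V_k^q<\infty$ by \eqref{eq:integral}.

\emph{Case \textup{(b)}.} Let $S_k=\sigma+\nu\|w_k\|^\rho$. Apply \eqref{eq:sector} and \eqref{eq:sector4} conditionally to the components of $\alpha_kg_k$ and sum. This gives \eqref{eq:b} with $\theta=\theta_*$ and $b_k^2=CS_k^2\min\{1,\alpha_k^2S_k^2\}$. The number $t=(p-1)/2$ satisfies $0<t\le1$ and $\rho(1+t)\le1$. As $S_k^2\le C(\tau_kV_k)^\rho$, we find
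\[
\alpha_kb_k^2\le C\alpha_k^{1+2t}S_k^{2+2t}\le C\alpha_k^p\tau_kV_k.
\]
By \eqref{eq:V} and \eqref{eq:sV}, $\E_kV_{k+1}^q\le(1+C\alpha_k^p\tau_k+C\alpha_k^2\tau_k^\rho)V_k^q$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x_k=\|\nabla F(w_k)\|$ and $n_k=g_k-\nabla F(w_k)$. As in \cite[Lemma~1]{WES}, smoothness and Assumption~\ref{ass:G} give
\begin{equation}\label{eq:descent}
D(w_{k+1})\le D(w_k)-\alpha_kx_k^2-\alpha_k\langle\nabla F(w_k),n_k\rangle+R_k,
\end{equation}
where $R_k=\alpha_k^2(c_hx_k+c_g^2L/2)\|g_k\|^2$. By \eqref{eq:s},
\[
\E_kR_k\le C\alpha_k^2\tau_k^\rho(1+W_k)^{3/2}\qquad\text{and}\qquad
\E_kR_k\le C\alpha_k^2(1+\|w_k\|)^3.
\]
Under (a) or (b) we have $\sum_k\alpha_k^2\tau_k^\rho<\infty$, and we combine the first bound with Lemma~\ref{lem:apriori}. Under \eqref{eq:moment} we use the second. In all cases $\sum_k\E_kR_k<\infty$ almost surely. Under the hypotheses for the statements in expectation we get $\E R_k\le B\alpha_k^2\tau_k^\rho$, respectively $\E R_k\le B\alpha_k^2$, so that $\sum_k\E R_k<\infty$. Note also that $\alpha_k^2s_k^2\le C\,\E_kR_k$.

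\emph{Almost sure statements.} By \eqref{eq:descent} and the Robbins--Siegmund theorem, $F(w_k)$ converges and $\sum_k\alpha_kx_k^2<\infty$. For $m<K$,
\begin{equation}\label{eq:littleo}
(T_K-T_m)\min_{k\le K}x_k^2\le\sum_{k>m}\alpha_kx_k^2.
\end{equation}
Letting $K\to\infty$ and then $m\to\infty$ gives the rate in \eqref{eq:as}.

Since $\sum_k\alpha_k^2s_k^2<\infty$, the martingale $\sum_k\alpha_kn_k$ converges, and
\[
\sum_k\alpha_k\|G(g_k,\alpha_k)-g_k\|\le c_h\sum_k\alpha_k^2\|g_k\|^2<\infty.
\]
Hence there are random $\varepsilon_m\to0$ such that
\[
|x_n-x_m|\le L\sum_{k=m}^{n-1}\alpha_kx_k+\varepsilon_m\qquad\text{for all }n>m.
\]
We have $\liminf_kx_k=0$. If $\limsup_kx_k>2c>0$, there are arbitrarily large $m<n$ with $x_m\ge2c$, $x_n<c$, and $x_k\ge c$ for $m\le k<n$. Then $c\le(L/c)\sum_{k\ge m}\alpha_kx_k^2+\varepsilon_m$, which is false for large $m$. Thus $x_k\to0$.

\emph{Statements in expectation.} Summing the expectations of \eqref{eq:descent} gives \eqref{eq:main}, and \eqref{eq:littleo} with $\E x_k^2$ in place of $x_k^2$ gives the rate in \eqref{eq:mean}. Let $D_K^*=\max_{k\le K+1}D(w_k)$, which is integrable. The Burkholder--Davis--Gundy inequality, $x_k^2\le2LD(w_k)$ and Young's inequality yield
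\begin{align*}
\E\max_{n\le K}\Big|\sum_{k=1}^n\alpha_k\langle\nabla F(w_k),n_k\rangle\Big|
&\le C\,\E\Big[\Big(D_K^*\sum_{k=1}^K\alpha_k^2\|n_k\|^2\Big)^{1/2}\Big]\\
&\le\tfrac12\E D_K^*+C\sum_k\E R_k.
\end{align*}
Summing \eqref{eq:descent} pathwise now gives $\E D_K^*\le2D(w_1)+C\sum_k\E R_k$ for all $K$. So $\sup_kx_k^2$ is integrable, and dominated convergence completes the proof of \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
For $a=1$ we have $\tau_k\sim\beta\ln k$, so $\tau_k^{-1}\ln(1/\alpha_k)\to1/\beta$. By \eqref{eq:Lambda}, (i) implies (a). If $a=1$ and $\rho<1$, then (b) holds because $p>1$. For $a<1$, $\tau_k$ is of order $k^{1-a}$. The two series in (b) then converge when $a>\frac{1+\rho}{2+\rho}$ and $a>\frac2{p+1}=\max\{\frac12,\rho\}$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Write $\alpha$ for the step size and $T=K\alpha=\beta K^{1/(2+\rho)}$. Then $\tau_k\le CT$ for $k\le K+1$, and $K\alpha^2T^\rho=\alpha T^{1+\rho}=\beta^{2+\rho}$. Let $\eta$ be the first $k\le K$ with $\alpha s_k^2>1$, and let $\eta=K+1$ if there is none.

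We use \eqref{eq:generic}. For $k<\eta$ we have $\alpha b_k^2\le c_h^2\alpha^2s_k^2$, so \eqref{eq:V} and \eqref{eq:sV} give $\E_kV_{k+1}^q\le(1+C\alpha^2T^\rho)V_k^q$. Hence $\E V_{k\wedge\eta}^q\le C$ for $k\le K+1$. On $\{\eta\le K\}$ we have $1<\alpha s_\eta^2\le CV_\eta/T$, and therefore
\begin{equation}\label{eq:stop}
\Prob(\eta\le K)\le CT^{-q}.
\end{equation}
For $k<\eta$, Young's inequality gives $\E_kR_k\le\frac\alpha2x_k^2+C\alpha^2s_k^2$. Summing \eqref{eq:descent} over $k<\eta$, we obtain
\begin{equation}\label{eq:stopped}
\E\sum_{k<\eta}\alpha x_k^2\le2D(w_1)+CK\alpha^2T^\rho\le C.
\end{equation}
Thus $\E\min_{k\le K}x_k^2\le C/T+x_1^2\,\Prob(\eta\le K)\le C/T$. This uses only $q=1$, where the constants have the stated dependence.

Under Assumption~\ref{ass:growth}, let $z_k$ be the $L^4$-norm of $1+\|w_k\|$. By that assumption with $j=4$ and by \eqref{eq:s}, $z_{k+1}\le z_k+Cz_k^{1/2}$, so $z_k\le Ck^2$. The Cauchy--Schwarz inequality and \eqref{eq:stop} give $\E[x_k^2\mathbf 1_{\{\eta\le K\}}]\le CK^4T^{-q/2}$ for $k\le K$. Since $K\le CT^3$, this is at most $C/T$ for $q=26$. Together with \eqref{eq:stopped}, this proves the second bound.
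\end{proof}

\section{Counterexample Details}\label{app:counter}

\begin{lemma}\label{lem:escape}
Consider a concave scheme with bounded step sizes, and suppose that $\|\nabla f(w,\xi)\|\le C(1+\|w\|)$ for all $w$ and $\xi$. Let $\ell_1,\dots,\ell_J$ be linear functionals and let $u$ satisfy $\ell_j(u)=1$ for all $j$. Suppose that there are $c,\delta>0$ and $k_0$ such that
\[
-\alpha_k\ell_j(\bar G_k(w))\ge c+\delta\quad\text{for all }j,
\text{ whenever }k\ge k_0\text{ and }\min_i\ell_i(w)\ge ck.
\]
If $w_1=Ru$, then $\Prob(\min_j\ell_j(w_k)\ge ck\text{ for all }k)\to1$ as $R\to\infty$.
\end{lemma}

\begin{proof}
We may assume $\delta\le\frac12$ and $R\ge1$. The constants below do not depend on $R$. Let $z_k=1+\|w_k\|$. Assumption~\ref{ass:growth} with exponent $8$ gives $\|w_{k+1}-w_k\|\le Cz_k^{1/4}$. Hence $z_{k+1}^{3/4}\le z_k^{3/4}+C$, and so $\|w_{k+1}-w_k\|\le C(R+k)^{1/3}$.

Let $M_n^j=\sum_{k<n}\ell_j(w_{k+1}-\E_kw_{k+1})$. By the Azuma--Hoeffding inequality,
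\[
\Prob\big(M_n^j<-\delta(R+n)\big)\le\exp\big(-(R+n)^{1/3}/C\big).
\]
The sum over $n$ and $j$ tends to $0$ as $R\to\infty$. Suppose that none of these events occurs and that $\min_j\ell_j(w_k)\ge ck$ for all $k<n$. Then
\[
\ell_j(w_n)\ge R-Ck_0(R+k_0)^{1/3}+(c+\delta)(n-k_0)-\delta(R+n).
\]
This is at least $cn$ once $R$ exceeds a bound independent of $n$, and induction finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $x\in\R$ let $N(x)=x(1+x^2)^{(\rho-1)/2}$. This function is increasing and $1$-Lipschitz, with $|N(x)|\le|x|^\rho$, and $N(x)\ge x^\rho/\sqrt2$ for $x\ge1$.

\emph{Part \textup{(i)}.} Let $\varepsilon>0$, let the $\xi_k$ be independent copies of $\zeta_t$ from Appendix~\ref{app:methods}, and set
\[
f(w,\xi)=\varepsilon\sqrt{1+w^2}+\nu\xi\int_0^wN(x)\,\mathrm dx,\qquad F(w)=\varepsilon\sqrt{1+w^2}.
\]
Assumptions~\ref{ass:F} and~\ref{ass:noise} hold with $\sigma=0$. Assumptions~2--4 of \cite{WES} hold with $w_*=0$, $L_\xi=\varepsilon+\nu|\xi|$ and $L=\varepsilon+\nu$. Since $\psi$ is $1$-Lipschitz and $h_t$ is non-decreasing,
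\[
-\alpha_k\bar G_k(w)\ge h_t\big(\alpha_k\nu N(ck)\big)-\varepsilon\alpha_k\qquad\text{for }w\ge ck>0.
\]
If $a<\rho$, take any $t>1$ and $0<c<\sup h_t$. Then $\alpha_kN(ck)\to\infty$. If $a=\rho=1$ and $\beta\nu\kappa(\psi)>1$, Examples~\ref{ex:rational} and~\ref{ex:hard} provide $t$ and $s$ with $h_t(s)=\kappa(\psi)s$. We then take $c=s/(\beta\nu)<h_t(s)$, so that $\alpha_k\nu N(ck)\to s$.

In both cases Lemma~\ref{lem:escape} applies with $\ell_1(w)=w$. For large $w_1$, with probability at least $\frac12$, we get $w_k\ge ck$ and hence $F'(w_k)\ge F'(c)>0$ for all $k$.

\emph{Part \textup{(ii)}.} For a square integrable real $X$, put
\[
P(X)=(\E\psi(X))^2-(\beta\nu)^{-2}\Var X,\qquad Q(X)=\E X\cdot\E\psi(X).
\]
Let $\theta_0=\sup\{P(X)/Q(X):Q(X)>0\}$. Small constants $X$ show that $\theta_0\in[1,\infty]$. We claim that some $X''$ has $Q(X'')<0$ and $P(X'')/Q(X'')<\theta_0$. Note that if $\E X=0$ and $\E\psi(X)\ne0$, an arbitrarily small constant shift of $X$ makes $Q$ negative. If $\theta_0=\infty$, we shift $s\zeta_t$ with $h_t(s)>0$. If $\theta_0<\infty$, then $(\beta\nu)^{-1}<\kappa_{\theta_0}(\psi)$, so Lemma~\ref{lem:sector} provides $X$ with $P(X)>\theta_0Q(X)$. The definition of $\theta_0$ forces $Q(X)\le0$. If $Q(X)<0$ we are done. If $Q(X)=0$, then $P(X)>0$, so $\E\psi(X)\neq0=\E X$, and a small shift proves the claim.

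Choose $X'$ with $Q(X')>0$ and $P(X')/Q(X')>P(X'')/Q(X'')$. Combining $X'$ and $X''$ with the weights $|Q(X'')|$ and $Q(X')$ gives total $Q$ equal to zero and positive total $P$. By a small perturbation, there are positive integer weights $n',n''$ giving negative total $Q$ and positive total $P$. From now on let $X$ be a random vector with $n'$ components distributed as $X'$ and $n''$ as $X''$. With $m=\E X$, $u=-\E\psi(X)$ and $S^2=\E\|X-m\|^2$, we have
\[
\langle m,u\rangle>0,\qquad\beta\nu\|u\|>S.
\]
Here $S>0$, since a constant $X$ would give $\langle m,u\rangle\le0$. The symmetric matrix
\[
A=\frac{mm^T}{\beta\langle m,u\rangle}+I-\frac{uu^T}{\|u\|^2}
\]
is positive definite and satisfies $\beta Au=m$. Let $F(w)=\frac12\langle w,Aw\rangle$.

With independent copies $X_k$ of $X$, define the auxiliary sequence
\[
\tilde w_{k+1}=\tilde w_k-\psi(\alpha_kA\tilde w_k+X_k-m),\qquad\tilde w_1=(1+\gamma)u.
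\]
The deviation $y_k=\tilde w_k-(k+\gamma)u$ satisfies $y_{k+1}=y_k-Z_k$, where $Z_k=\psi(X_k+\alpha_kAy_k)-\E\psi(X)$. Monotonicity of $\psi$ gives $\langle Ay_k,\E_kZ_k\rangle\ge0$, and so
\[
\E_kF(y_{k+1})\le(1+C\alpha_k^2)F(y_k)+C.
\]
It follows that $\E F(y_k)\le Ck$. By the Robbins--Siegmund theorem $F(y_k)/k^2$ converges almost surely, and the limit is zero by Fatou's lemma. Thus $\tilde w_k/k\to u$, and $S/\alpha_k-\nu\|\tilde w_k\|\to-\infty$. We can therefore choose $\sigma$ such that, with probability at least $\frac12$, $S/\alpha_k\le\sigma+\nu\|\tilde w_k\|$ for all $k$. Let $\xi_k=(k,X_k)$ and
\[
\nabla f(w,\xi_k)=Aw+\min\Big\{\frac1{\alpha_k},\frac{\sigma+\nu\|w\|}{S}\Big\}(X_k-m).
\]
Assumption~\ref{ass:noise} holds. On the event just described, the iterates started at $\tilde w_1$ coincide with $\tilde w_k$, so $\|\nabla F(w_k)\|\to\infty$.

\emph{Part \textup{(iii)}.} Let $F(x,y)=\Phi(x)+y^2/2$, where $\Phi(x)=x^{-\varepsilon}/\varepsilon$ for $x\ge1$, continued by its tangent line for $x<1$. Take $\nabla f((x,y),\xi)=\nabla F(x,y)+(0,\nu\xi N(x))$ with independent uniform signs $\xi_k$, and start at $(1,0)$.

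The first coordinate is deterministic, and
\[
x_{k+1}=x_k+\psi(\alpha_kx_k^{-1-\varepsilon})\ge x_k+\alpha_kx_k^{-1-\varepsilon}/C.
\]
By convexity of $x^{2+\varepsilon}$ this gives $x_k^{2+\varepsilon}\ge\tau_k/C$. Let $z_k=\alpha_k\nu N(x_k)$. Since $2a-\rho(1-a)<1$, we have $\sum_kz_k^2=\infty$ for small $\varepsilon>0$. As $\psi(z)\ge\psi(1)\min\{z,1\}$ for $z\ge0$, also $\sum_k\psi(z_k)^2=\infty$.

The second coordinate satisfies $y_{k+1}=y_k-\psi(\alpha_ky_k+\xi_kz_k)$. Because $\psi$ is odd, monotone and $1$-Lipschitz, the increment has conditional mean at most $\alpha_k|y_k|$ in modulus and conditional second moment at least $\frac12\psi(z_k)^2$. Therefore
\[
\E y_{K+1}^2+2\sum_{k=1}^K\alpha_k\E y_k^2\ge\frac12\sum_{k=1}^K\psi(z_k)^2\to\infty.
\]
If $\sum_k\alpha_k\E y_k^2$ were finite, then $\E y_k^2\to\infty$, which contradicts $\sum_k\alpha_k=\infty$. The claim follows from $\|\nabla F(w_k)\|^2\ge y_k^2$.
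\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Let $\ell_j(w)=\langle4e_j-u,w\rangle$, so that $\ell_j(u)=1$ and $|\ell_j(w)|\le5\|w\|_\infty$. Let $\bar\psi=\sup\psi$, and choose $y_0$ with $\psi(y_0)\ge\frac{59}{60}\bar\psi$. If $\alpha_k\ell_i(w)\ge y_0$, the step from $w$ with sample $i$ differs from $\bar\psi(u-2e_i)$ by at most $\bar\psi/60$ in each component. The mean of these three vectors is $\bar\psi u/3$. Hence, if $\alpha_k\min_i\ell_i(w)\ge y_0$, then
\[
-\alpha_k\ell_j(\bar G_k(w))\ge\frac{\bar\psi}3-\frac{5\bar\psi}{60}=\frac{\bar\psi}4\qquad\text{for all }j.
\]
With $\beta_0=5y_0/\bar\psi$, Lemma~\ref{lem:escape} shows that $\min_j\ell_j(w_k)\ge\bar\psi k/5$ for all $k$, with probability tending to one. The Hessian of $F$ has eigenvalues $\frac13,\frac{16}3,\frac{16}3$. Thus $\|\nabla F(w_k)\|\ge\|w_k\|/3\ge\bar\psi k/75$ on this event.
\end{proof}

\end{document}
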